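# A storage lower bound for strongly convex-strongly concave bilinear saddle point problems: the cost of precomputing the coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Fang solve $\min_x\max_y F(x)+\langle Ax,y\rangle-G(y)$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, where $\kappa$ is the larger of the condition numbers of $F$ and $G$. The coupling ratio $K=\|A\|/\sqrt{\mu_F\mu_G}$ is absent because their algorithm stores an $n\times n$ inverse built from $A$. We ask how far this storage can be reduced. A randomized method may store any $S$ bits about $A$, then multiply vectors by $A$ and $A^T$ and make at most $Q$ gradient calls. Suppose that $\kappa$, $K$ and $n^2/S$ exceed an absolute constant, and that $n$ exceeds a fixed polynomial in $K$, $Q$ and $1/\varepsilon$. We prove that the method needs

$$\Omega\Big(\min\Big\{K,\ \sqrt\kappa\,\frac{n^2}{S}\Big\}\log\frac1\varepsilon\Big)$$

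products, even for quadratic $F$ and $G$. In this setting, $\sqrt\kappa\,n^2/K$ bits do not beat the classical lower bound. When $K\gg\sqrt\kappa$, reaching the product count of He and Fang requires $\Omega(n^2)$ bits. We do not prove a matching upper bound between these two storage levels.

## 1 Introduction

We study the bilinear saddle point problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^n}\ \mathcal L(x,y)=F(x)+\langle Ax,y\rangle-G(y)\tag{1}$$

when $A$ may be examined before $F$ and $G$ are given. This happens whenever one data matrix or linear operator is used with many losses or regularizers.

**Assumption 1.** $F$ is $\mu_F$-strongly convex and $L_F$-smooth, $G$ is $\mu_G$-strongly convex and $L_G$-smooth, and $\|A\|\le K\sqrt{\mu_F\mu_G}$. We write $\kappa=\max\{L_F/\mu_F,L_G/\mu_G\}$.

The accelerated methods of Thekumparampil et al. (2022) and Kovalev et al. (2022) take $O((\sqrt\kappa+K)\log(1/\varepsilon))$ iterations, matching the lower bound of Zhang et al. (2022). Kovalev and Borodich (2024) separated the two costs. For linear-span methods, the optimal number of gradient calls has order $\sqrt\kappa\log(1/\varepsilon)$, and the optimal number of products with $A$ and $A^T$ has order $K\log(1/\varepsilon)$.

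He and Fang (2025) remove $K$ from both counts. Their algorithm first computes $\mathcal B=(I+cA^TA)^{-1}$, where $c$ depends only on the constants of Assumption 1. Each iteration then uses two gradients, a few products with $A$ and $A^T$, and the stored matrix $\mathcal B$. The lower bounds above do not apply, since they allow no prior knowledge of $A$.

Could a smaller object, such as a sketch, a low-rank correction or an incomplete factorization, do the work of $\mathcal B$? The following model covers all such proposals.

**Methods with precomputation.** An *$(S,T,Q)$-method* knows $n$, $\varepsilon$ and the constants of Assumption 1. It works in two phases.

1. An arbitrary map sends $A$ to a string of $S$ bits.
2. A randomized algorithm receives this string. It adaptively makes at most $T$ exact products with $A$ or $A^T$, and at most $Q$ calls for the value and gradient of $F$ or $G$. It then outputs $(\hat x,\hat y)$.

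All maps are measurable. Computation and working memory are unlimited, and there is no span assumption. The method is *$\varepsilon$-accurate* on a problem with saddle point $(x^*,y^*)$ if

$$\mathbb E\big[\mu_F\|\hat x-x^*\|^2+\mu_G\|\hat y-y^*\|^2\big]\le\varepsilon\big(\mu_F\|x^*\|^2+\mu_G\|y^*\|^2\big).\tag{2}$$

The gap $\mathcal L(\hat x,y^*)-\mathcal L(x^*,\hat y)$ is at least half of the quantity in square brackets, so our bound also applies to it.

**Table 1.** Products with $A$ and $A^T$. Earlier bounds are quoted in their own accuracy measures, which affects only the argument of the logarithm.

| Reference | Stored information on $A$ | Products |
|---|---|---|
| Thekumparampil et al. (2022), Kovalev et al. (2022) | none | $O((\sqrt\kappa+K)\log\frac1\varepsilon)$ |
| Kovalev and Borodich (2024), span methods | none | $\Theta(K\log\frac1\varepsilon)$ |
| He and Fang (2025) | $n^2$ real numbers | $O(\sqrt\kappa\log\frac1\varepsilon)$ |
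| Theorem 1, under its hypotheses | any $S\le n^2/C$ bits | $\Omega(\min\{K,\sqrt\kappa\,n^2/S\}\log\frac1\varepsilon)$ |

Lower bounds for randomized linear system solvers were proved by Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026), again without precomputation. Marsden et al. (2022) restrict working memory, which is a different resource. Our model is a linear-algebra analogue of function inversion with advice (Yao, 1990).

We borrow a standard device from that area: guess the stored string and repeat the task many times (Aaronson, 2005; Chung et al., 2020). Applied to the whole task, this device stalls at $ST\approx n^2\log(1/\varepsilon)$. After $n/T$ repetitions the method may have read all of $A$, and each approximate solution carries only $O(n\log(1/\varepsilon))$ bits. Such a bound would leave room for compressing $\mathcal B$ by a factor $\sqrt\kappa$ at no cost.

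**Main contributions.** We obtain the missing factor $\sqrt\kappa$.

**(a) A storage-product lower bound.** For an absolute constant $C$, let $\kappa,K\ge C$, $\varepsilon\le1/2$, $S\le n^2/C$ and $n\ge CQ^2K^{18}/\varepsilon$. Theorem 1 shows that every $\varepsilon$-accurate method has $T\ge C^{-1}\min\{K,\sqrt\kappa\,n^2/S\}\log(1/\varepsilon)$. Thus the cost of ill-conditioning and the cost of limited storage multiply, until the classical bound is reached.

**(b) An explicit hard family.** The instances are quadratic and are built from two independent random orthogonal matrices, one in $A$ and one in $F$. We apply the repetition device to short windows of a single run. A reverse energy inequality then shows that an energy bounding the error from below loses only an $O(1/\sqrt\kappa)$ fraction per window when $K$ is large.

**Notations:** $P_V$ is the orthogonal projector onto a subspace $V$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_i$ is the $i$th largest singular value. The Haar probability measure on the orthogonal group $\mathrm O(p)$ is $dU$, and $e_1$ is the first coordinate vector. After rescaling, and exchanging the players if necessary, we assume $\mu_F=\mu_G=1$ and $L_F=\kappa$.

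**Organization:** Section 2 constructs the hard family and describes what products reveal about it. Section 3 proves the lower bound. Section 4 concludes.

## 2 A hard family of quadratic saddle point problems

Let $p=\lfloor n/2\rfloor$. Fix $t,h\ge2$, and put $\rho=1-1/t$ and $\theta=1-1/h$. For $U\in\mathrm O(p)$ define

$$R=(U-\rho I)(I-\rho U)^{-1}.\tag{3}$$

This matrix is orthogonal, since $\|(U-\rho I)w\|=\|(I-\rho U)w\|$ for all $w$. We construct a problem whose solution is a geometric series in $HR$, where $H\in\mathrm O(p)$ is a second matrix.

Write $x=(u,v)\in\mathbb R^p\times\mathbb R^p$, $\xi=\rho u+v$ and $\zeta=u+\rho v$. Set

$$\alpha=4h^2,\qquad \beta=32h^2t^2,\qquad \delta=\frac{\alpha(1-\theta^2)}{2\beta(1-\rho^2)},$$

and define

$$\begin{aligned}
Ax&=\sqrt{\tfrac{\beta}{1+\delta}}\,\big(\xi-(1+\delta)U\zeta\big),\qquad G(y)=\tfrac12\|y\|^2,\\
F(x)&=\tfrac\alpha2\|u-H(\theta v+e_1)\|^2+\tfrac{\alpha(1-\theta^2)}4\big(\|v\|^2-\|u\|^2\big)-\tfrac{\beta\delta^2}{2(1+\delta)}\|\xi\|^2 .
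\end{aligned}\tag{4}$$

We pad $A$ with zeros to size $n\times n$. If $n$ is odd, we add $x_n^2/2$ to $F$.

A product with $A$ or $A^T$ needs one product with $U$ or $U^T$. The function $F$ does not depend on $U$. Its value and gradient need one product with $H$ and one with $H^T$.

**Lemma 1.** *If $8h^2\le\kappa$ and $20ht\le K$, then (4) satisfies Assumption 1. Its saddle point obeys*

$$v^*=Ru^*,\qquad u^*=H(\theta v^*+e_1),\tag{5}$$

*with $\frac12\le\|u^*\|\le h$ and $\|x^*\|^2+\|y^*\|^2\le4h^2$.*

**Proof.** The quadratic part of the first two terms of $F$ is

$$\tfrac\alpha2\Big(\tfrac{1+\theta^2}2(\|u\|^2+\|v\|^2)-2\theta\langle u,Hv\rangle\Big).$$

Its Hessian has eigenvalues $\alpha(1\pm\theta)^2/2\in[2,8h^2]$. Since $1-\theta^2\le2/h$ and $1-\rho^2\ge1/t$, we have $\beta\delta\le4ht$. Hence $2\beta\delta^2\le1$ and $\delta\le1$.

Because $\|\xi\|^2,\|\zeta\|^2\le2\|x\|^2$, it follows that $I\preceq\nabla^2F\preceq8h^2I$ and $\|A\|\le\sqrt{2\beta}(1+\sqrt2)\le20ht$.

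Using $\|\xi\|^2-\|\zeta\|^2=(1-\rho^2)(\|v\|^2-\|u\|^2)$, we find

$$\max_y\mathcal L(x,y)=F(x)+\tfrac12\|Ax\|^2=\tfrac\alpha2\|u-H(\theta v+e_1)\|^2+\tfrac\beta2\|\xi-U\zeta\|^2 .$$

The equation $\xi=U\zeta$ is equivalent to $v=Ru$. Both squares therefore vanish at $u^*=(I-\theta HR)^{-1}He_1$ and $v^*=Ru^*$. This gives (5) and the bounds on $\|u^*\|$. Finally, $\|y^*\|^2=\|Ax^*\|^2\le\beta\delta^2\|\xi^*\|^2\le\|x^*\|^2\le2h^2$. $\square$

We take $H$ Haar distributed and independent of $U$. To choose the law of $U$, we use two classical facts.

**(F1)** For an integer $0\le s\le p$ and $|\rho|<1$,

$$\int_{\mathrm O(p)}\det(I-\rho U)^{-s}\,dU=(1-\rho^2)^{-s(s+1)/2}.$$

By Molien's formula, the integral is the Hilbert series of the $\mathrm O(p)$-invariant polynomials in $s$ vectors. For $s\le p$ these are freely generated by the $s(s+1)/2$ inner products (Weyl, 1939).

**(F2)** After adaptive products with a Haar matrix and its transpose, the matrix is conditionally uniform among the orthogonal matrices consistent with the answers. This follows by induction, since that set is a coset of a smaller orthogonal group. Dereziński et al. (2026, Theorem 3.1) use the one-sided version.

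Let $m=\lfloor p/2\rfloor$ and $s=p-m-1$. We draw $U$ from

$$\nu(dU)=(1-\rho^2)^{s(s+1)/2}\det(I-\rho U)^{-s}\,dU,\tag{6}$$

which is a probability measure by (F1). Its density is proportional to a power of a Poisson kernel of the type studied by Hua (1963). The Jacobian computation below is the usual one for such kernels, applied to a coset.

A *probing procedure* makes at most $m$ adaptive products with $U$ or $U^T$, using randomness independent of $U$. It has no stored information on $U$. Each product reveals a pair $(w,Uw)$. Let $V$ be the span of these vectors $w$. By adding products, we arrange that $\dim V=m$.

The *transcript* consists of the randomness and all answers. It determines $V'=(I-\rho U)V$ and the restriction of $R$ to $V'$. The next lemma says that $R$ is close to $-I$ on $V'$ and uniformly random elsewhere.

**Lemma 2.** *Let $U\sim\nu$. For every probing procedure:*

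*(i) given the transcript, the restriction of $R$ to $V'^\perp$ is a uniformly random isometry onto $(RV')^\perp$;*

*(ii) $\mathbb E\exp\big(\frac s8\|(R+I)P_{V'}\|_F^2\big)\le e^{p^2/(4t)}$.*

*Moreover, $\|R+I\|_F^2\ge p/2$ with probability at least $1-16/p^2$.*

**Proof.** Let $\mathsf V$ be an orthonormal basis matrix of $V$. Put $M=I-\rho U$ and

$$\Gamma_\rho=\mathsf V^TM^TM\mathsf V=(1-\rho)^2I+\rho\,\Gamma_1 .$$

This matrix is determined by the transcript.

The map $U\mapsto R$ is a diffeomorphism of $\mathrm O(p)$, with inverse obtained by replacing $\rho$ by $-\rho$. Also, $Uw=w'$ holds exactly when $R(w-\rho w')=w'-\rho w$. So the map sends the matrices with a prescribed restriction to $V$ onto those with the corresponding restriction to $V'$. Both sets are isometric to $\mathrm O(s+1)$.

Differentiating (3) gives

$$R^T\,dR=(1-\rho^2)\,M^{-T}(U^T\,dU)\,M^{-1}.$$

Along these two sets, $U^TdU$ is a skew form on $\mathbb R^p/V$ and $R^TdR$ is a skew form on $\mathbb R^p/V'$. The map induced by $M$ between the quotients has absolute determinant $\det M/\sqrt{\det\Gamma_\rho}$. In dimension $s+1$, a linear map acts on skew forms with the $s$th power of its determinant. The Jacobian of $U\mapsto R$ between the two sets is therefore

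$$\mathrm{Jac}=(1-\rho^2)^{s(s+1)/2}(\det M)^{-s}(\det\Gamma_\rho)^{s/2}.$$

Thus the density in (6) equals $(\det\Gamma_\rho)^{-s/2}\,\mathrm{Jac}$. By (F2) and a change of variables, (i) holds. In addition, the law of the transcript has density $(\det\Gamma_\rho)^{-s/2}$ with respect to its law for Haar $U$.

Write $\mathbb E_0$ for expectation under Haar $U$. The last statement gives $\mathbb E_0(\det\Gamma_\rho)^{-s/2}=1$. With the procedure fixed, this holds for every $\rho\in(0,1)$. Fatou's lemma yields $\mathbb E_0(\det\Gamma_1)^{-s/2}\le1$.

The columns of $M\mathsf V\Gamma_\rho^{-1/2}$ are an orthonormal basis of $V'$, and $(R+I)M=(1-\rho)(I+U)$. Hence

$$\tfrac14\|(R+I)P_{V'}\|_F^2\le(1-\rho)^2\operatorname{tr}\Gamma_\rho^{-1}\le-\log\det\big(I-(1-\rho)^2\Gamma_\rho^{-1}\big)=\log\frac{\det\Gamma_\rho}{\det(\rho\Gamma_1)}.$$

The expectation in (ii) is therefore at most

$$\rho^{-ms/2}\,\mathbb E_0(\det\Gamma_1)^{-s/2}\le e^{ms/t}\le e^{p^2/(4t)}.$$

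Finally, $\|R+I\|_F^2\ge\|(R+I)P_{V'^\perp}\|_F^2=2(p-m)+2\operatorname{tr}(RP_{V'^\perp})$. By (i), the trace has mean zero and variance at most one. Chebyshev's inequality gives the last claim. $\square$

## 3 Lower bound for methods with precomputation

Run an $(S,T,Q)$-method on the random problem (4). We may assume that it respects its budgets whatever string it receives. We use the absolute constants

$$\tau=10^{-4},\qquad \eta=\tau^2/2,\qquad C_1=100/\tau^2,\qquad t_0=48C_1,\qquad h_0=8/\eta^2 .$$

We simulate the calls to $F$ by products with $H$ and $H^T$. We also add the product $He_1$ at the start and $H\hat v$ at the end, where $\hat x=(\hat u,\hat v)$. After orthogonalization, the run reveals at most $q=2Q+2$ pairs $(a_i,b_i)$ with $b_i=Ha_i$. Both families are orthonormal, and $a_1=e_1$. There are two kinds of steps.

- In a *forward* step, $a_i$ is chosen. Then $b_i$ is uniform on the unit sphere of $\{b_1,\dots,b_{i-1}\}^\perp$.
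- In a *backward* step, $b_i$ is chosen. Then $a_i$ is uniform on the unit sphere of $\{a_1,\dots,a_{i-1}\}^\perp$.

By (F2), these laws hold conditionally on $U$, the method's random seed and the past.

Put $d=\lfloor t/(16C_1)\rfloor$ and $J=\lfloor T/d\rfloor+1$. Step 1 forms window $0$. Any other step belongs to *window* $j\in\{1,\dots,J\}$ if the number of earlier products with $A$ or $A^T$ lies in $[(j-1)d,jd)$.

Let $D_j$ be the span of all $a_i$ in window $j$. Let $E_j$ be the span of the $b_i$ from its forward steps. Call window $j\ge1$ *bad* if

$$\operatorname{dist}(Rw,D_j)\le\tau\quad\text{for some unit vector }w\in E_j .$$

In a bad window, the method has in effect applied $R$ to a vector that it learned in that same window. We first show that this is unlikely, whatever was stored.

**Lemma 3.** *Suppose that $t_0\le t\le p$, $S\le p^2/t$, $T\le p/4$ and $q\le10^{-4}p$. The probability that some window is bad is at most*

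$$\frac{16}{p^2}+J\Big(\frac{2000q^2}{p}+2e^{-\tau^2p/32}\Big).$$

**Proof.** Fix $j$, and let $\mathcal G$ be the event $\|R+I\|_F^2\ge p/2$. Let $\pi$ be the probability that window $j$ is bad, given $U$, the seed and the run before this window. By Lemma 2, it suffices to show that

$$\mathbb E[\mathbf 1_{\mathcal G}\pi]\le\pi_0+2e^{-\tau^2p/32},\qquad \pi_0=2000q^2/p.\tag{7}$$

Choose a multiple $k$ of $8$ in $[C_1p/t,\,2C_1p/t]$. Then $k\le p/24$ and $kd\le p/8$. Run the method up to window $j$, and replay this window $k$ times from the same state. Each replay uses an independent sample of the unrevealed part of $H$. The experiment makes at most $T+kd\le m$ products with $U$ or $U^T$.

Denote the two spaces of replay $r$ by $E^r$ and $D^r$. If the replay is bad, choose a witness $w_r\in E^r$.

*Step 1: the witnesses are usually far from dependent.* Suppose that $\mathcal G$ holds and that the replays before $r$ are bad. Let $P$ project onto the orthogonal complement of $(R+I)w_1,\dots,(R+I)w_{r-1}$. Call replay $r$ *generic* if $\|P(R+I)w\|\ge1/4$ for all unit $w\in E^r$.

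The matrix $B=(R+I)^TP(R+I)$ satisfies $0\preceq B\preceq4I$ and $\operatorname{tr}B\ge p/2-4k\ge p/3$. Consider a forward answer $b_l$ of replay $r$, conditionally on the past.

- The mean of $\langle b_l,Bb_l\rangle$ is at least $(p/3-4q)/p\ge1/4$, and its variance is at most $32/(p-q)$.
- For $i<l$, the second moment of $\langle b_i,Bb_l\rangle$ is at most $16/(p-q)$.

So the compression of $B$ to $E^r$ is a diagonal matrix $\succeq I/4$ plus an error with expected squared Frobenius norm at most $64q^2/p$. By Markov's inequality, the replay is not generic with probability at most $(16/3)^2\,64q^2/p\le\pi_0$.

Let $\mathcal Z$ be the event that all $k$ replays are bad and generic. We have shown that

$$\Pr(\mathcal Z)\ge\mathbb E\big[\mathbf 1_{\mathcal G}(\pi-\pi_0)_+^k\big].\tag{8}$$

*Step 2: on $\mathcal Z$, the witnesses have large components outside $V'$.* Replace the stored string by a fixed string. The experiment is now a probing procedure, and its transcript determines all $E^r$ and $D^r$. Since $s\ge p/3$, Lemma 2(ii) shows that

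$$\|(R+I)P_{V'}\|_F^2\le\tau^2k\tag{9}$$

except with probability $\exp(p^2/(4t)-\tau^2pk/24)$.

Assume $\mathcal Z$ and (9), and put $W=[w_1,\dots,w_k]$. By genericity, the squared singular values of $(R+I)W$ have product at least $16^{-k}$. Their sum is at most $4k$, so the largest $k/2$ have product at most $8^{k/2}$. It follows that $\sigma_{k/2}((R+I)W)\ge1/50$.

Fix $\tau$-nets of the unit balls of $E^r$ and $D^r$, determined by the transcript. Each has at most $(3/\tau)^q\le2^{15q}$ points. Rounding $w_r$ and $P_{D^r}Rw_r$ to these nets gives matrices $\widetilde W$ and $\widetilde Z$ with

$$\|W-\widetilde W\|_F\le\tau\sqrt k,\qquad \|R\widetilde W-\widetilde Z\|_F\le3\tau\sqrt k.\tag{10}$$

Write $(R+I)W=(R+I)P_{V'^\perp}\widetilde W+X$, where

$$X=(R+I)P_{V'}W+(R+I)P_{V'^\perp}(W-\widetilde W).$$

By (9) and (10), $\|X\|_*\le3\tau k$, so $\sigma_{k/4+1}(X)\le12\tau\le1/100$. Weyl's inequality for singular values and $\|R+I\|\le2$ now give

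$$\sigma_{k/4}(P_{V'^\perp}\widetilde W)\ge1/200.\tag{11}$$

*Step 3: the images of these components cannot be guessed.* Condition on the transcript. Fix one of the at most $2^{30qk}$ pairs $(\widetilde W,\widetilde Z)$ of net matrices satisfying (11). There is a $k\times(k/4)$ matrix $L$ with $\|L\|\le200$ such that $Y=P_{V'^\perp}\widetilde WL$ has orthonormal columns. The second inequality in (10) implies

$$\big\|RY-(\widetilde Z-RP_{V'}\widetilde W)L\big\|_F\le600\tau\sqrt k.$$

The subtracted matrix is fixed under our conditioning. Hence at least $k/8$ columns of $RY$ must lie within distance $1/2$ of prescribed points.

By Lemma 2(i), each column of $RY$, given any of the others, is uniform on the unit sphere of a space of dimension $N\ge p/3+1$. A ball of radius $1/2$ cuts out a cap of angular radius at most $30^\circ$. Its measure is at most $2^{-(N-1)}\le2^{-p/3}$.

A union bound over sets of columns and net matrices bounds the probability of $\mathcal Z$ together with (9) by

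$$2^{30qk}\,2^k\,2^{-pk/24}\le2^{-pk/30}.$$

*Step 4: summing over the stored strings.* The true string is one of $2^S$ possibilities, and $S\le p^2/t\le\tau^2pk/100$. Therefore, in the true experiment,

$$\Pr(\mathcal Z)\le2^S\Big(e^{p^2/(4t)-\tau^2pk/24}+2^{-pk/30}\Big)\le2e^{-\tau^2pk/32}.$$

Combining this with (8) and Jensen's inequality proves (7). $\square$

Next we bound the progress made in a window that is not bad. Let $\Pi_j$ project onto $D_0\oplus\dots\oplus D_j$, and define

$$v_j=(I-\Pi_j)v^*,\qquad u_j=(I-H\Pi_jH^T)u^*,\qquad \mathcal E_j=\|v_j\|^2 .$$

The energy $\mathcal E_j$ measures the part of the solution outside the directions seen so far. Since $\Pi_je_1=e_1$, equation (5) gives $u_j=\theta Hv_j$. Since $\Pi_J\hat v=\hat v$,

$$\mathcal E_J\le\|\hat v-v^*\|^2.\tag{12}$$

Call a pair of steps $(i,l)$ *blind* if $l$ is forward and either $i\le l$ or $i$ is backward. In a blind pair, one of $a_i,b_l$ is drawn at random after the other is known. Whether the pair is blind is decided before that draw. Hence, for $q\le p/2$,

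$$\omega^2:=\sum_{(i,l)\text{ blind}}\langle a_i,Rb_l\rangle^2\quad\text{satisfies}\quad\mathbb E\,\omega^2\le\frac{2q^2}p.\tag{13}$$

**Lemma 4.** *Let $h\ge h_0$, $\gamma=4/(\eta^2h)$ and $\Delta=h(h\omega+\|\hat v-v^*\|)$. If no window is bad and $\Delta\le1/4$, then $\mathcal E_0\ge1/8$ and*

$$\mathcal E_j\ge(1-\gamma)\mathcal E_{j-1}-3\gamma h^2\Delta,\qquad j=1,\dots,J.$$

**Proof.** Write $u^*=u^{\rm f}+u^{\rm b}+u_J$, where $u^{\rm f}$ and $u^{\rm b}$ lie in the spans of the forward and backward $b_i$. For a backward step, (5) gives $\langle b_i,u^*\rangle=\theta\langle a_i,Ru^*\rangle$. Therefore

$$\|u^{\rm b}\|\le\theta\big(h\omega+\|u^{\rm b}\|+\|u_J\|\big),$$

that is, $\|u^{\rm b}\|\le(h-1)(h\omega+\|u_J\|)$. With (12) this yields

$$h\omega+\|u^{\rm b}\|+\|u_J\|\le\Delta.\tag{14}$$

The vector $u_j$ consists of $u_J$ and the parts of $u^{\rm f}$ and $u^{\rm b}$ from windows after $j$. A step in windows $0,\dots,j$ forms a blind pair with every later forward step. Step 1 forms a blind pair with every forward step. So (14) gives

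$$\|\Pi_jRu_j\|\le\Delta\quad(0\le j\le J),\qquad|\langle e_1,Ru^*\rangle|\le\Delta.\tag{15}$$

In particular, $\mathcal E_0\ge1/4-\Delta^2\ge1/8$.

Since $R$ is orthogonal and $v^*=Ru^*$,

$$\langle v_j,Ru_j\rangle=\langle u^*,u_j\rangle-\langle v^*,\Pi_jRu_j\rangle\ge\|u_j\|^2-h\Delta .$$

Thus $g_j=v_j-Ru_j$ satisfies

$$\|g_j\|^2\le(1-\theta^2)\mathcal E_j+2h\Delta\le\tfrac2h\mathcal E_j+2h\Delta.\tag{16}$$

For $j\ge1$ we have

$$v_{j-1}-v_j=P_{D_j}v_{j-1}=P_{D_j}\big(g_{j-1}+R(u_{j-1}-u_j)+Ru_j\big).$$

The vector $u_{j-1}-u_j$ has norm $\theta\|v_{j-1}-v_j\|$. It is the orthogonal sum of a vector in $E_j$ and a part of $u^{\rm b}$, which has norm at most $\Delta$. Since window $j$ is not bad, $\|P_{D_j}Rw\|\le(1-\eta)\|w\|$ for $w\in E_j$. Using (15), we obtain

$$\|v_{j-1}-v_j\|\le\|g_{j-1}\|+(1-\eta)\|v_{j-1}-v_j\|+2\Delta .$$

Together with (16), this gives

$$\mathcal E_{j-1}-\mathcal E_j=\|v_{j-1}-v_j\|^2\le\frac{2\|g_{j-1}\|^2+8\Delta^2}{\eta^2}\le\gamma\mathcal E_{j-1}+3\gamma h^2\Delta.\qquad\square$$

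We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let*

$$\kappa\ge C,\quad K\ge C,\quad 0<\varepsilon\le\tfrac12,\quad Q\ge1,\quad n\ge\frac{CQ^2K^{18}}{\varepsilon},\quad 1\le S\le\frac{n^2}C .$$

*If an $(S,T,Q)$-method is $\varepsilon$-accurate on every problem (1) that satisfies Assumption 1 and has quadratic $F$ and $G$, then*

$$T\ge\frac1C\min\Big\{K,\ \sqrt\kappa\,\frac{n^2}S\Big\}\log\frac1\varepsilon .$$

**Proof.** We first treat the case $\varepsilon\le K^{-16}$, assuming only $n\ge CQ^2/\varepsilon$ for the dimension. We may assume $T\le1/\varepsilon$, since $K\log(1/\varepsilon)\le1/\varepsilon$. Choose

$$t=\min\Big\{\frac{p^2}S,\frac K{20h_0}\Big\},\qquad h=\min\Big\{\sqrt{\frac\kappa8},\frac K{20t}\Big\}.$$

For large $C$ we have $t\ge t_0$ and $h\ge h_0$, and the hypotheses of Lemmas 1 and 3 hold. Also,

$$ht=\min\Big\{\frac K{20},\ \sqrt{\frac\kappa8}\,\frac{p^2}S\Big\}.\tag{17}$$

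Each of the following events has probability at most $1/4$ when $C$ is large.

- Some window is bad, by Lemma 3 and $J\le2/\varepsilon$.
- $\|\hat v-v^*\|>4h\sqrt\varepsilon$, by (2), Lemma 1 and Markov's inequality.
- $\omega>3\sqrt\varepsilon$, by (13).

Fix an outcome in which none of them occurs. Then $\Delta\le7h^2\sqrt\varepsilon\le1/4$. Iterating Lemma 4 and using (12), we get

$$16h^2\varepsilon\ge\mathcal E_J\ge\tfrac18(1-\gamma)^J-21h^4\sqrt\varepsilon .$$

Since $\gamma\le1/2$ and $\varepsilon\le K^{-16}\le(5h)^{-16}$,

$$e^{-2\gamma J}\le(1-\gamma)^J\le296\,h^4\sqrt\varepsilon\le\varepsilon^{1/4}.$$

Hence $J\ge\frac{\eta^2h}{32}\log\frac1\varepsilon\ge2$. As $d\ge t/(32C_1)$,

$$T\ge(J-1)d\ge\frac{\eta^2}{2048\,C_1}\,ht\log\frac1\varepsilon .$$

By (17), $T\ge c\min\{K,\sqrt\kappa\,n^2/S\}\log(1/\varepsilon)$, where $c>0$ is absolute and does not depend on $C$.

For general $\varepsilon\le1/2$ we restart the method. Moving the origin to an output $(\hat x,\hat y)$ leaves $A$, and so the stored string, unchanged. It replaces $F$ and $G$ by the quadratics

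$$F(x+\hat x)+\langle A^T\hat y,x\rangle,\qquad G(y+\hat y)-\langle A\hat x,y\rangle,$$

at the cost of two products. So $r$ successive runs with independent seeds form an $\varepsilon^r$-accurate $(S,r(T+2),rQ)$-method.

Take $r=\lceil16\log K/\log(1/\varepsilon)\rceil\le K$. Then $\varepsilon K^{-16}\le\varepsilon^r\le K^{-16}$ and $n\ge C(rQ)^2/\varepsilon^r$. The first case gives

$$T+2\ge c\min\{K,\sqrt\kappa\,n^2/S\}\log(1/\varepsilon).$$

For large $C$ the right side is at least $4$, and the theorem follows. $\square$

**Corollary 1.** *Assume the hypotheses of Theorem 1, except for $S\le n^2/C$. If $T\le\lambda\sqrt\kappa\log(1/\varepsilon)$ with $1\le\lambda<K/(C\sqrt\kappa)$, then $S\ge n^2/(C\lambda)$.*

**Proof.** If $S>n^2/C$, there is nothing to prove. Otherwise Theorem 1 gives $\min\{K/\sqrt\kappa,\,n^2/S\}\le C\lambda$, and $K/\sqrt\kappa>C\lambda$. $\square$

**Remark 1.** The algorithm of He and Fang attains (2) with $O(\sqrt\kappa\log(\kappa/\varepsilon))$ products. For $\varepsilon\le1/\kappa$, this corresponds to $\lambda=O(1)$. When $K\gg\sqrt\kappa$, Corollary 1 shows that no replacement for $\mathcal B$ with $o(n^2)$ bits preserves this count. This remains true if the whole iteration is redesigned and uses polynomially many more gradients, provided the dimension condition holds.

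**Remark 2.** For $S\le\sqrt\kappa\,n^2/K$, Theorem 1 gives $T=\Omega(K\log(1/\varepsilon))$. Kovalev and Borodich (2024) attain this without precomputation, up to the argument of the logarithm. So the bound is tight in this range.

**Remark 3.** The restriction $S\le n^2/C$ is needed up to a logarithmic factor. With $O(n^2\log(nK/\varepsilon))$ bits one can store $\widetilde A$ such that $\|\widetilde A-A\|\le\sqrt\varepsilon/2$. By strong monotonicity, replacing $A$ by $\widetilde A$ moves the saddle point by at most $\|\widetilde A-A\|\,\|(x^*,y^*)\|$. The algorithm of He and Fang can then be run on $\widetilde A$, with no product with $A$.

## 4 Conclusion and perspective

We have bounded what precomputation on the coupling matrix can achieve for problem (1). Under the hypotheses of Theorem 1, a method that stores $n^2/\lambda$ bits needs $\Omega(\min\{K,\lambda\sqrt\kappa\}\log(1/\varepsilon))$ products. Quadratic storage, as used by He and Fang, is therefore necessary for their product count when the coupling is strong.

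The result has three limitations.

- We give no matching upper bound for $\sqrt\kappa\,n^2/K\ll S\ll n^2$. Block Krylov representations of an inverse (Eberly et al., 2007) suggest the same dependence $n^2/S$, but they count field elements, and we have not controlled their precision over the reals.
- The constants and the required dimension are large. We have not tried to optimize them.
- The proof accesses $F$ through a bounded number of gradient calls and treats $A$ as a black box. It does not cover an explicitly given $F$, or matrices with known structure such as sparsity.
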